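# A Simple Deterministic Algorithm for 2-d Convex Programming

Claude

*Autonomous unpublished manuscript*

Chan showed that a program with $k$ compact convex constraints in the plane and a linear objective can be solved deterministically with $O(k\log k)$ primitive operations, or with $O(k\log k/\log\log k)$ when a feasible point is known. We give a short, self-contained proof that $3k-1$ of the same operations suffice. The algorithm is a single loop, needs neither a feasible point nor general position, and detects infeasibility. With a standard data structure, a variant uses $O(k)$ primitive operations and $O(k(\log\log k)^2)$ additional time.

## 1. INTRODUCTION

Convex programs in a fixed dimension have simple randomized solutions: the algorithms of Clarkson [6] and of Sharir and Welzl [14] access the constraints a linear expected number of times. The classical deterministic linear bounds depend on the shape of the constraints. The prune-and-search algorithms of Dyer [10] and Megiddo [11] were designed for linear constraints, and the derandomization of Chazelle and Matoušek [5] needs bounded VC dimension, which arbitrary convex sets lack even in the plane.

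This paper concerns the planar problem with no condition on shape:

> Given $k$ compact convex sets in the plane and a nonconstant linear function, minimize the function over the common intersection of the sets, or report that this intersection is empty.

The sets are accessed through two *primitive operations*. One finds the extremes of the objective over the intersection of two sets, and the other intersects a set with a line. The main theorem of Chan [3, Theorem 2.3] is that $O(k\log k)$ operations suffice deterministically. He also showed that only $O(k)$ of them need be of the first kind [3, Theorem 2.4], and that the total drops to $O(k\log k/\log\log k)$ when a feasible point is supplied [3, Theorem 2.6]. We are not aware of a later simplification or improvement.

Chan's proof splits each constraint into a convex and a concave function and builds an oracle that locates the optimum relative to a line. It then combines the Dyer–Megiddo search, which rests on median finding, with an unbalanced pairing of the functions. Each of the three theorems has its own algorithm and its own two-parameter recurrence.

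We obtain all three bounds from one algorithm that performs at most $3k-1$ operations. It uses no such oracle, no medians, and no recurrence. It keeps a list of pairs of constraints and repeatedly replaces the highest and the lowest pair by a single pair. Correctness comes from the fact that two convex sets cannot exchange their vertical order without meeting.

The replacement rule is adapted from the algorithm of Bienstock *et al.* [1] for finding a strict saddlepoint of an $n\times n$ matrix (see also Byrne and Vaserstein [2], and the account in [8, Section 3]). That algorithm starts from the diagonal and repeatedly reads the entry in the row of the smallest and the column of the largest current entry, for at most $2n-1$ reads. Dallant *et al.* [8] improved its running time, and Dallant [7] recently reached linear time. Representing a pair of constraints by the line through its two extreme points is Chan's idea [3]. What we add is the observation that these lines never have to be located relative to the unknown optimum: it is enough to compare them with one another at the best lower bound found so far. Our proof of the operation count uses no result from these papers.

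Section 2.1 contains that proof in full. The rest of Section 2 treats the time spent outside the primitive operations and certificates of infeasibility. Section 3 gives a consequence for polygons, and Section 4 states what remains open.

## 2. CONVEX PROGRAMMING IN $\mathbb{R}^2$

Let $\mathscr{C}$ be a collection of $k\ge1$ compact convex sets in $\mathbb{R}^2$. Choose coordinates so that the objective is to minimize the $x$-coordinate, and write $x(v)$ for the $x$-coordinate of a point $v$. The primitive operations are those of [3]:

(D1) For $A,B\in\mathscr{C}$, possibly equal, return a leftmost point $v_{\min}$ and a rightmost point $v_{\max}$ of $A\cap B$.

(D2) For $C\in\mathscr{C}$ and a line $\ell$, return the segment $C\cap\ell$.

Either operation reports when the set in question is empty. Ties in (D1) may be broken arbitrarily.

### 2.1. *The Algorithm*

We begin with the fact about vertical order.

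LEMMA 2.1. *Let $P$ and $Q$ be convex sets that meet the line $x=\tau$ in nonempty disjoint segments, that of $P$ being the upper one. Suppose that $P\cap Q$ has a point with $x\ge\tau$. If $p\in P$, $q\in Q$, and $x(p)=x(q)\le\tau$, then $p$ is strictly above $q$.*

*Proof.* The convex set $P\cap Q$ misses the line $x=\tau$ and has a point to its right, so it lies entirely to its right. Choose $p_0\in P$ and $q_0\in Q$ on the line. For each $\lambda\in[0,1]$, the points
$$(1-\lambda)p+\lambda p_0\in P\qquad\text{and}\qquad(1-\lambda)q+\lambda q_0\in Q$$
have the same $x$-coordinate, which is at most $\tau$. Their heights therefore never agree. The first is higher at $\lambda=1$, and by continuity also at $\lambda=0$. ∎

THEOREM 2.2. *Given $k$ compact convex sets in $\mathbb{R}^2$, a deterministic algorithm finds a leftmost point of their intersection, or reports that the intersection is empty, using at most $2k-1$ operations* (D1) *and $k$ operations* (D2).

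*Proof.* To *probe* an ordered pair $(A,B)$ of constraints, apply (D1) to it. If $A\cap B$ is empty, stop and report infeasibility. Otherwise, store with the pair the line through $v_{\min}$ and $v_{\max}$; if these points have the same $x$-coordinate, store the horizontal line through $v_{\min}$ instead.

At any moment, let $t$ be the largest value of $x(v_{\min})$ over all probes made so far. The *height* of a pair is the height of its line at $x=t$. The algorithm is as follows, with ties broken arbitrarily.

1. For each $C\in\mathscr{C}$, probe $(C,C)$ and put it in a list.
2. While the list has more than one pair: remove a highest pair $(A,B)$, then remove a lowest pair $(A',B')$, and then probe $(A,B')$ and put it in the list.
3. Intersect every constraint with the line $x=t$. Return a common point of the resulting segments if there is one, and otherwise report infeasibility.

Step 2 has at most $k-1$ iterations, which gives the operation counts. Any point returned is feasible, so the answer is correct on infeasible programs.

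Now let the program be feasible, with an optimal point $v^*$. Every probe succeeds and has $x(v_{\min})\le x(v^*)\le x(v_{\max})$. Hence $t\le x(v^*)$, and every pair probed so far has $x(v_{\min})\le t\le x(v_{\max})$. By convexity, the following holds at all times:

> $(*)$ The line of each probed pair $(A,B)$ meets $x=t$ at a point of $A\cap B$.

Let $\tau$ be the final value of $t$. Since $\tau\le x(v^*)$, a point returned in Step 3 is optimal. Suppose that no point is returned. The $k$ segments on $x=\tau$ are nonempty, by $(*)$ for the pairs $(C,C)$. As they have no common point, two of them are disjoint. Let $P$ be the constraint giving the upper one and $Q$ the constraint giving the lower one. Since $v^*\in P\cap Q$, Lemma 2.1 applies. Together with $(*)$ and $t\le\tau$, it shows that at all times:

> $(**)$ Every listed pair of the form $(P,\cdot)$ is strictly higher than every listed pair of the form $(\cdot,Q)$.

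After Step 1 the list contains a pair of each form, namely $(P,P)$ and $(Q,Q)$. Each iteration of Step 2 preserves this property. Indeed, the only first member it discards is that of a lowest pair, which by $(**)$ is not $P$. The only second member it discards is that of a highest pair, which by $(**)$ is not $Q$.

The single pair left at the end therefore has both forms. By $(**)$ it is strictly higher than itself, a contradiction. ∎

*Remark.* The count is optimal up to a constant factor. Each operation touches at most two constraints, and a correct algorithm must touch every constraint before declaring a point feasible.

### 2.2. *Refinement*

Theorem 2.2 already implies Theorems 2.3, 2.4, and 2.6 of [3], whose statements count primitive operations. The proofs in [3] also bound the remaining work by $O(k\log k)$, or by $O(k\log k/\log\log k)$ when a feasible point is given. Scanning our list in every iteration would take $O(k^2)$ time, so we now show how to improve on those bounds as well. Arithmetic operations and comparisons on real numbers have unit cost.

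We use the dynamic convex hull structure of Overmars and van Leeuwen [12] in its dual form. It maintains at most $m$ nonvertical lines and supports insertion, deletion, and finding a highest or a lowest line at a given $x$-coordinate, each in $O(\log^2m)$ deterministic time. We also apply the algorithm to blocks of constraints, a device that Dallant *et al.* [8, Section 4] used for saddlepoints.

THEOREM 2.3. *The problem of Theorem 2.2 can be solved deterministically with $O(k)$ primitive operations and $O(k(\log\log k)^2)$ additional time.*

*Proof.* Keep the lines of the listed pairs in the above structure, with a search tree to collect pairs whose lines coincide. On $m$ constraints, the algorithm of Theorem 2.2 then uses $O(m)$ operations and $O(m\log^2m)$ additional time.

Assume $k\ge4$ and put $b=\lceil\log_2^2k\rceil$. Divide $\mathscr{C}$ into $m=\lceil k/b\rceil$ blocks of at most $b$ constraints. The intersection of each block is a compact convex set, and we run the algorithm on these $m$ sets.

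An operation (D1) on two of them is carried out by running the same algorithm twice on at most $2b$ original constraints, once with the $x$-axis reversed. An operation (D2) is carried out by intersecting at most $b$ segments. Either costs $O(b)$ original operations and $O(b\log^2b)$ time. In total we use $O(mb)=O(k)$ operations, and the additional time is
$$O(m\log^2m+mb\log^2b)=O(k(\log\log k)^2).\qquad∎$$

### 2.3. *Dealing with Infeasibility*

By Helly's theorem, an infeasible program contains a set of at most three constraints with no common point. Chan [3, Observation 2.5] finds such a *witness* by a separate recursion. Here one can be extracted from the run itself.

*Observation* 2.4. If the algorithm of Theorem 2.2 reports infeasibility, a witness can be found with $O(1)$ further primitive operations.

*Proof.* A probe that finds an empty intersection gives a witness at once. Otherwise, let $(A_0,B_0)$ be a probed pair with $x(v_{\min})=\tau$, the final value of $t$. We find two constraints whose intersection has no point with $x\ge\tau$.

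If some probed pair has $x(v_{\max})<\tau$, take that pair. If none does, then $(*)$ held throughout the run, and Step 3 supplies $P$ and $Q$ as in the proof of Theorem 2.2. A point of $P\cap Q$ with $x\ge\tau$ would give $(**)$ and the same contradiction, so we may take $P$ and $Q$.

These two constraints, together with $A_0$ and $B_0$, have no common point. By Helly's theorem some three or fewer of them form a witness, and we test each such subset with Theorem 2.2. ∎

## 3. AN ALGORITHM FOR CONVEX $n$-GONS

For convex $n$-gons whose vertices are stored in order in arrays, (D1) and (D2) take $O(\log n)$ time by known binary searches [4, 9, 13]. Theorem 2.3 then gives the following.

COROLLARY 3.1. *Given $k$ convex $n$-gons, each as an ordered array of vertices, one can decide whether they have a common point, and find a leftmost one if so, in $O(k\log n+k(\log\log k)^2)$ deterministic time.*

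This improves the $O(k\log k\log n)$ bound that Chan derives from his main theorem. It matches the randomized $O(k\log n)$ bound whenever $\log n=\Omega((\log\log k)^2)$. Chan's separate $O(k\log n\log\log n)$ algorithm for polygons [3, Theorem 3.2], which we do not reprove, has the better bound when $n$ is extremely small compared with $k$.

## 4. CONCLUSIONS

Chan [3, Section 5] asked whether planar convex programming has linear worst-case complexity with the operations (D1) and (D2). Theorem 2.2 answers yes when complexity is the number of these operations. When all other work is counted too, Theorem 2.3 leaves a factor of $(\log\log k)^2$, and we do not know how to reach linear time. Dallant's linear-time saddlepoint algorithm [7] is a natural starting point. It works with a fixed matrix, however, whereas the order of our heights changes as $t$ grows.

## REFERENCES

1. D. Bienstock, F. Chung, M. L. Fredman, A. A. Schäffer, P. W. Shor, and S. Suri, A note on finding a strict saddlepoint, *Amer. Math. Monthly* **98** (1991), 418–419.
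2. C. C. Byrne and L. N. Vaserstein, An improved algorithm for finding saddlepoints of two-person zero-sum games, *Internat. J. Game Theory* **20** (1991), 149–159.
3. T. M. Chan, Deterministic algorithms for 2-d convex programming and 3-d online linear programming, *J. Algorithms* **27** (1998), 147–166.
4. B. Chazelle and D. P. Dobkin, Intersection of convex objects in two and three dimensions, *J. Assoc. Comput. Mach.* **34** (1987), 1–27.
5. B. Chazelle and J. Matoušek, On linear-time deterministic algorithms for optimization problems in fixed dimension, *J. Algorithms* **21** (1996), 579–597.
6. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. Assoc. Comput. Mach.* **42** (1995), 488–499.
7. J. Dallant, An optimal deterministic algorithm for finding a strict saddlepoint, arXiv:2607.22312, 2026.
8. J. Dallant, F. Haagensen, R. Jacob, L. Kozma, and S. Wild, Finding the saddlepoint faster than sorting, *in* "Proc. Sympos. Simplicity in Algorithms," 2024; arXiv:2310.16801.
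9. D. P. Dobkin and D. G. Kirkpatrick, Fast detection of polyhedral intersection, *Theoret. Comput. Sci.* **27** (1983), 241–253.
10. M. E. Dyer, Linear time algorithms for two- and three-variable linear programs, *SIAM J. Comput.* **13** (1984), 31–45.
11. N. Megiddo, Linear time algorithms for linear programming in $R^3$ and related problems, *SIAM J. Comput.* **12** (1983), 759–776.
12. M. H. Overmars and J. van Leeuwen, Maintenance of configurations in the plane, *J. Comput. System Sci.* **23** (1981), 166–204.
13. M. Reichling, On the detection of a common intersection of $k$ convex polyhedra, *in* "Computational Geometry and Its Applications," Lecture Notes in Computer Science, Vol. 333, pp. 180–186, Springer-Verlag, 1988.
14. M. Sharir and E. Welzl, A combinatorial bound for linear programming and related problems, *in* "Proc. 9th Sympos. Theoret. Aspects Comput. Sci.," Lecture Notes in Computer Science, Vol. 577, pp. 569–579, Springer-Verlag, 1992.
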